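# On covering polyhedra of circulant clutters with exponential random costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The vertices of the fractional set covering polyhedron of the consecutive ones circulant clutter $\mathscr C_n^k$ were characterized by G. Argiroffo and S. Bianchi and by N. Aguilera. We ask how likely each of them is to be optimal, and give an exact answer when the costs are independent exponential variables with a common mean. For such costs and $2\le k<n$, we show that the optimal vertex has denominator at least $j$ with probability at most $\big(\binom kj k^{-j}\big)^{\lceil n/k\rceil-1}$, with equality for $n=k+1$. In particular, it is a 0–1 vector with probability greater than $1/2$, and this constant is best possible. For fixed $k\ge3$ we also find the exact asymptotics of the probability of a fractional optimum. The Laplace transform of the optimal value is expressed by a single determinant, for every column circular 0–1 matrix and independent exponential costs with arbitrary rates.

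*Keywords:* Circulant clutter; Polyhedral combinatorics; Random linear program

## 1. Introduction

Given a 0–1 matrix $A$ with no zero rows and a cost vector $c\ge\mathbf 0$, the linear relaxation of the set covering problem asks for

$$z^*=\min\{c\cdot x: x\in P_{\rm c}(A)\},\qquad P_{\rm c}(A)=\{x: Ax\ge\mathbf 1,\ x\ge \mathbf 0\}.$$

If $A$ is ideal, that is, if $P_{\rm c}(A)$ has only 0–1 vertices, the relaxation solves the covering problem for every $c$. Otherwise, a description of the fractional vertices tells us how the relaxation can fail, but not how often it does.

Such a description is available for the circulant clutter $\mathscr C_n^k$, whose edges are the $n$ sets of $k$ consecutive elements of $\mathbb Z_n$. We write $P_{\rm c}(\mathscr C_n^k)$ for the polyhedron of its incidence matrix. The contraction $\mathscr C_n^k/N$ is obtained by removing $N$ from the ground set and from every edge, and keeping the minimal sets that result. Isomorphism is denoted by $\sim$.

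Cornuéjols and Novick [7] proved that only three of these clutters with $k\ge3$ are ideal. Extending their work and that of Argiroffo and Bianchi [2], Aguilera obtained:

**Theorem 1.1** ([1, Theorems 2.5, 2.10 and 4.1]). *Let $2\le k\le n-1$, and let $n',k'$ denote integers with $1\le k'<n'$.*

(i) *If $|N|=n-n'$, then $\mathscr C_n^k/N\sim\mathscr C_{n'}^{k'}$ if and only if $|\{i+1,\dots,i+k\}-N|=k'$ for all $i\notin N$.*

(ii) *Such a set $N$ exists if and only if $k'/k\le n'/n\le (k'+1)/(k+1)$.*

(iii) *The vertices of $P_{\rm c}(\mathscr C_n^k)$ are the points equal to $0$ on a set $N$ and to $1/k'$ elsewhere, where $\mathscr C_n^k/N\sim\mathscr C_{n'}^{k'}$ and $\gcd(n',k')=1$.*

We call $(n',k')$ the *type* of the vertex and $k'$ its *denominator*. Bianchi, Nasini, Tolomei and Torres have since described the integer hull [4] and the circulant minors [5] for all row circular matrices.

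In this paper we ask with what probability each vertex is optimal when $c$ is random. The answer is very different from what a count of vertices suggests. About 70% of the vertices of $P_{\rm c}(\mathscr C_{34}^7)$, the example tabulated in [1], are fractional. With independent exponential costs of mean 1, the optimum turns out to be fractional with probability $0.00033$.

Exact results for linear programs with random costs are scarce. For exponential costs, Kulkarni [12] represented the length of a shortest path as the absorption time of a Markov chain. Linusson and Wästlund [13] and Nair, Prabhakar and Sharma [15] proved Parisi's formula for the mean of the optimal assignment. Wästlund extended it to related linear programs on complete graphs [16], and has recently studied the moment generating function in the bipartite case [17]. For general programs there is the upper bound on the mean by Dyer, Frieze and McDiarmid [8], which for $\mathscr C_n^k$ gives only $\mathbb Ez^*\le n/k$. We know of no earlier exact result on the value or the optimal vertex for nonideal circulant clutters.

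In Section 2 we attach simplicial cones of costs to the cycles of a digraph, for any matrix whose columns have cyclically consecutive ones. In Section 3 we integrate over these cones. For independent exponential costs with arbitrary rates, this gives the Laplace transform of $z^*$ in terms of a determinant (Theorem 3.2).

The remaining results concern $\mathscr C_n^k$, $2\le k<n$, with independent exponential costs of mean 1. Corollary 3.4 states that

$$\mathbb E z^*=\frac{2n}{k(k+1)}\prod_\rho(1-\rho^n),$$

where $\rho$ runs over the roots of $k\rho^{k-1}+\dots+2\rho+1$. In Section 4 we find the law of the optimal vertex $x^*$ (Theorem 4.2). The minors with $\gcd(n',k')>1$, which yield no vertices, enter it with alternating signs.

In Section 5 we give two applications. First we show that the law of $x^*$ can be sampled by stopping a random walk with uniform steps, and deduce in Theorem 5.3 the sharp inequality

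$$\Pr(x^*\text{ has denominator}\ge j)\le\left(\binom kj k^{-j}\right)^{\lceil n/k\rceil-1}.$$

So the relaxation solves the covering problem with probability greater than $1/2$, whatever $n$ and $k$ are. Then we prove that, for fixed $k\ge3$, the probability of failure is asymptotic to $\theta_k^n$ for an explicit algebraic number $\theta_k$ (Theorem 5.7).

Our use of a digraph for circular matrices goes back to Bartholdi, Orlin and Ratliff [3], and we follow the form it takes in [4,5]. Policies and potentials are borrowed from policy iteration for cycle means [6]. Weighting the cycles in a determinant by their winding is an idea found in Forman [9] and Kenyon [11].

We write $(i,j]_n$ for the cyclic interval $\{i+1,\dots,j\}$ of $\mathbb Z_n$, $\chi^X$ for the incidence vector of $X$, $\mathbf e_a$ for a unit vector, and $A_i$ for row $i$ of $A$. All cycles are simple and directed.

## 2. Cycles and cones of costs

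Until Assumption 3.3, the matrix need not be circulant or even square.

**Assumption 2.1.** The rows of the 0–1 matrix $A$ are indexed by $\mathbb Z_n$, and none of them is zero. Each column $a$ is the incidence vector of a cyclic interval
$$J_a=(b(a),\,b(a)+\ell(a)]_n,\qquad 1\le \ell(a)\le n-1.$$

Let $D$ be the digraph on $\mathbb Z_n$ with a *short arc* $(i,i-1)$ for each row $i$ and a *long arc* $(b(a),b(a)+\ell(a))$ for each column $a$. Parallel arcs are regarded as distinct.

A *family* is a nonempty set $F$ of node disjoint cycles of $D$. We denote by $|F|$ the number of its cycles, by $L(F)$ the set of columns of its long arcs, and by $Q(F)$ the set of tails of its short arcs. A cycle is identified with a family of one cycle.

**Lemma 2.2.** *For every family $F$ there is an integer $w(F)$ such that*
$$A\chi^{L(F)}=w(F)\mathbf 1+\chi^{Q(F)},\tag{2.1}$$
$$n\,w(F)=\sum_{a\in L(F)}\ell(a)-|Q(F)|.\tag{2.2}$$
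*Moreover, $w(F)\ge0$ unless $F$ is the cycle formed by all the short arcs.*

**Proof.** Let $f=A\chi^{L(F)}-\chi^{Q(F)}$. Then $f_{i+1}-f_i$ is the number of arcs of $F$ leaving $i$ minus the number entering $i$, so $f$ is constant. This is (2.1), and adding its coordinates gives (2.2). If $a\in L(F)$, then $b(a)\notin Q(F)$, and so $w(F)=f_{b(a)}\ge0$. □

We call $w(F)$ the *winding number* of $F$. By (2.2), it is the sum of the winding numbers of its cycles.

A *policy* is a set $S$ of columns on which $b$ is injective. Let $D_S$ consist of the long arcs of $S$ and the short arcs leaving the nodes outside $b(S)$. Every node has outdegree one in $D_S$. Hence the cycles of $D_S$ are disjoint, and every node has a path to one of them.

We say that $S$ is *proper* if $D_S$ has exactly one cycle, $\Gamma_S$, and its winding number is positive. In this case we put $w(S)=w(\Gamma_S)$. For any nonempty policy, $A_S$ denotes the square matrix $(A_{b(a),a'})_{a,a'\in S}$.

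**Lemma 2.3.** *If $S$ is a nonempty policy, then $(-1)^{|S|-1}\det A_S$ equals $w(S)$ when $S$ is proper, and $0$ otherwise.*

**Proof.** For $\zeta\ne0$, let $T$ be the matrix with $T_{i,i+1}=\zeta$ for $i\in\mathbb Z_n$ and zeros elsewhere. Let $H_S(\zeta)$ be obtained from the identity by replacing row $b(a)$, for each $a\in S$, with row $b(a)$ of $-(T+\dots+T^{\ell(a)})$. For $\zeta=1$ this row is $-\chi^{J_a}$, so that
$$\det H_S(1)=(-1)^{|S|}\det A_S.\tag{2.3}$$

Since $-(T+\dots+T^\ell)(I-T^{-1})=I-T^\ell$, we have $H_S(\zeta)(I-T^{-1})=I-B$. Here $B$ is the adjacency matrix of $D_S$, with weight $\zeta^{\ell(a)}$ on long arcs and $\zeta^{-1}$ on short arcs. Taking determinants and using (2.2),
$$(1-\zeta^{-n})\det H_S(\zeta)=\prod_{\Gamma\text{ cycle of }D_S}\big(1-\zeta^{n\,w(\Gamma)}\big).$$

Divide by $1-\zeta^{-n}$ and let $\zeta\to1$. We get $\det H_S(1)=0$ if there are two or more cycles, and $\det H_S(1)=-w(\Gamma)$ if $\Gamma$ is the only one. In the latter case $w(\Gamma)\ge0$ by Lemma 2.2, because $S\neq\emptyset$. □

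For a proper policy $S$, let $x^S=\chi^{L(\Gamma_S)}/w(S)$, and let $\mathcal K_S$ be the set of vectors
$$c=\sum_{i\in b(S)}y_iA_i+\sum_{a\notin S}r_a\mathbf e_a,\qquad\text{with all } y_i>0,\ r_a>0.\tag{2.4}$$
By Lemma 2.3, the linear map $(y,r)\mapsto c$ has determinant $\pm w(S)$. Thus $\mathcal K_S$ is an open simplicial cone, and it is contained in the nonnegative orthant.

**Lemma 2.4.** *Let $S$ and $S'$ be proper policies.*

(i) *If $c$ is given by (2.4), then $x^S$ is the unique optimal solution, and $z^*=\sum_i y_i$.*

(ii) *If $S\ne S'$, then $\mathcal K_S\cap\mathcal K_{S'}=\emptyset$.*

**Proof.** (i) Every $x\in P_{\rm c}(A)$ satisfies $c\cdot x\ge\sum_i y_i$. Equality holds exactly when $A_i\cdot x=1$ for $i\in b(S)$ and $x_a=0$ for $a\notin S$. This system has a unique solution, as $A_S$ is nonsingular. By (2.1), $x^S$ is feasible and solves it.

(ii) Suppose $c$ lies in both cones, with coefficients $(y,r)$ and $(y',r')$, which we extend by zeros to all rows and columns. By (i), $x^S=x^{S'}$ and $\sum y_i=\sum y_i'$. The long arcs of $\Gamma_S$ are given by the support of $x^S$, and its short arcs by the rows with $A_i\cdot x^S>1$. Therefore $\Gamma_S=\Gamma_{S'}$.

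Since the two sums agree, there is a function $\delta:\mathbb Z_n\to\mathbb R$ with $\delta(i)-\delta(i-1)=y_i-y_i'$ for all $i$. Along a short arc $(i,i-1)$ of $D_S$ we have $y_i=0$, so $\delta$ increases by $y'_i\ge0$. Along the long arc of $a\in S$ we have $r_a=0$, so $\delta$ increases by
$$\sum_{i\in J_a}(y_i-y_i')=(c_a-r_a)-(c_a-r_a')=r_a'\ge0.$$

Thus $\delta$ is nondecreasing along $D_S$ and, by symmetry, nonincreasing along $D_{S'}$. It has a constant value $\delta_0$ on the common cycle. Every node reaches this cycle in both digraphs, so $\delta\le\delta_0$ and $\delta\ge\delta_0$ everywhere. Hence $y=y'$, $r=r'$, and $S=\{a:r_a=0\}=S'$. □

## 3. The optimal value

Suppose now that the costs $c_a$ are independent and exponential, with rates $\lambda_a>0$. Put $R_i=A_i\cdot\lambda>0$, and for $t\ge0$ define the $n\times n$ matrix $K(t)$ by
$$K(t)_{ij}=\frac1{R_i+t}\sum_{a:\ b(a)=i,\ j\in J_a}\lambda_a .$$

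We have not yet shown that the cones $\mathcal K_S$ fill the orthant. Up to a null set, this will follow from the next identity.

**Lemma 3.1.** *For $t\ge0$,*
$$\sum_{S\text{ proper}}w(S)\prod_{a\in S}\frac{\lambda_a}{R_{b(a)}+t}=1-\det(I-K(t)),$$
*and both sides equal $1$ when $t=0$.*

**Proof.** Row $i$ of $I-K(t)$ is
$$\mathbf e_i+\sum_{a:\,b(a)=i}\frac{\lambda_a}{R_i+t}\,(-\chi^{J_a}).$$
Expanding by multilinearity in the rows gives one term for each policy $S$, namely $\det H_S(1)\prod_{a\in S}\lambda_a/(R_{b(a)}+t)$. The empty policy contributes $1$, and the other terms are evaluated by (2.3) and Lemma 2.3. Finally, $\sum_iR_iK(0)_{ij}=R_j$ for all $j$, so $I-K(0)$ is singular. □

**Theorem 3.2.** *Suppose Assumption 2.1 holds, and the costs are independent exponential variables with rates $\lambda_a$. Then, almost surely, $c\in\mathcal K_{S^*}$ for exactly one proper policy $S^*$, and $x^*=x^{S^*}$ is the unique optimal solution. Moreover,*
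$$\Pr(S^*=S)=w(S)\prod_{a\in S}\frac{\lambda_a}{R_{b(a)}}\quad\text{for every proper }S,$$
*and*
$$\mathbb E\,e^{-tz^*}=1-\det(I-K(t))\quad\text{for all }t\ge0.$$

**Proof.** The density of $c$ on the orthant is $e^{-\lambda\cdot c}\prod_a\lambda_a$. On $\mathcal K_S$, by (2.4) and Lemma 2.4(i),
$$\lambda\cdot c+tz^*=\sum_{i\in b(S)}(R_i+t)\,y_i+\sum_{a\notin S}\lambda_ar_a .$$
Changing variables to $(y,r)$, with Jacobian $w(S)$, we obtain
$$\mathbb E\big[e^{-tz^*};\,c\in\mathcal K_S\big]=w(S)\prod_{a\in S}\frac{\lambda_a}{R_{b(a)}+t}.\tag{3.1}$$

The cones are disjoint by Lemma 2.4(ii). By (3.1) and Lemma 3.1 with $t=0$, their probabilities add up to $1$. This proves the assertions about $S^*$. Summing (3.1) over $S$ gives the Laplace transform. □

From here on we work with circulant clutters.

**Assumption 3.3.** $2\le k\le n-1$, $A$ is the matrix of $\mathscr C_n^k$, and the costs are independent exponential variables of mean $1$.

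We number the rows so that row $i$ is the edge $\{i-k,\dots,i-1\}$. Then $b(a)=a$ and $\ell(a)=k$. The arcs of $D$ are $(i,i+k)$ and $(i,i-1)$, every subset of $\mathbb Z_n$ is a policy, and
$$\Pr(S^*=S)=w(S)\,k^{-|S|}\quad\text{for every proper }S.\tag{3.2}$$

Let $\rho_1,\dots,\rho_{k-1}$ be the roots of $k\rho^{k-1}+(k-1)\rho^{k-2}+\dots+1$. Then
$$1-\frac{z+\dots+z^k}{k}=(1-z)\prod_h(1-\rho_hz),\qquad \prod_h(1-\rho_h)=\frac{k+1}2.\tag{3.3}$$
The left side of the first identity vanishes in the closed unit disc only at $z=1$, and no $\rho_h$ equals $1$. Hence $|\rho_h|<1$ for all $h$.

**Corollary 3.4.** *Under Assumption 3.3,*
$$\mathbb E\,e^{-tz^*}=1-\prod_{\omega^n=1}\Big(1-\frac{\omega+\dots+\omega^k}{k+t}\Big),\qquad
\mathbb Ez^*=\frac{2n}{k(k+1)}\prod_{h=1}^{k-1}(1-\rho_h^n).$$

**Proof.** The matrix $K(t)$ is circulant, with eigenvalues $(\omega+\dots+\omega^k)/(k+t)$, which gives the first formula. The factor for $\omega=1$ is $t/(k+t)$. By (3.3),
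$$\mathbb Ez^*=\lim_{t\downarrow0}\frac{1-\mathbb Ee^{-tz^*}}t=\frac1k\prod_{\omega\ne1}\Big((1-\omega)\prod_h(1-\rho_h\omega)\Big)=\frac nk\prod_h\frac{1-\rho_h^n}{1-\rho_h},$$
and the denominator of the last product is $(k+1)/2$. □

For instance, the cheapest fractional vertex cover of an $n$-cycle has mean cost $\frac n3\big(1-(-\frac12)^n\big)$.

## 4. The optimal vertex

Let $\mu(p,w)$ be the number of sets $N$ with $\mathscr C_n^k/N\sim\mathscr C_p^w$. We say that a family $F$ has *parameters* $(|L(F)|,w(F))$. If $w(F)\ge1$, then (2.1), read at a row $i\in L(F)$, shows that $w(F)\le\min\{|L(F)|-1,k\}$.

The next lemma is essentially [5, Theorem 3.2 and Corollary 4.8]. We include a proof because we need the correspondence to be bijective.

**Lemma 4.1.** *Let $1\le w<p$. The map $F\mapsto\mathbb Z_n-L(F)$ is a bijection from the families with parameters $(p,w)$ onto the sets $N$ with $\mathscr C_n^k/N\sim\mathscr C_p^w$. Each such family has $d=\gcd(p,w)$ cycles, all with parameters $(p/d,w/d)$.*

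**Proof.** Given $L\subset\mathbb Z_n$ with $|L|=p$, let $\dots<u_0<u_1<\cdots$ be the integers whose residues lie in $L$. By Theorem 1.1(i), contracting the complement of $L$ gives $\mathscr C_p^w$ if and only if
$$u_{j+w}\le u_j+k<u_{j+w+1}\quad\text{for all }j.\tag{4.1}$$

If $L=L(F)$ and $w(F)=w$, row $u_j$ of (2.1) says that $u_{j-w-1}<u_j-k\le u_{j-w}$. Taken over all $j$, this is (4.1).

Conversely, assume (4.1). The intervals $[u_{j+w},u_j+k]$ are then pairwise disjoint. Hence the paths
$$u_j,\ u_j+k,\ u_j+k-1,\ \dots,\ u_{j+w}$$
form, modulo $n$, a family $F$, and it is the only one with $L(F)=L$. Its cycles correspond to the $d$ orbits of $j\mapsto j+w$ in $\mathbb Z_p$. Each has $p/d$ long arcs and winding number $(u_{j+wp/d}-u_j)/n=w/d$. □

Together with Theorem 1.1(iii), this shows that the vertices of type $(n',k')$ are the points $\chi^{L(\Gamma)}/k'$, where $\Gamma$ is a cycle with parameters $(n',k')$. In particular, the denominator of $x^*$ is $w(S^*)$.

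By (2.2), a family $F$ with parameters $(p,w)$ has $(k+1)p-nw$ nodes. The condition $F\subset D_S$ decides which of these nodes belong to $S$, and leaves the others free. So the sum of $k^{-|S|}$ over all policies with $F\subset D_S$ is
$$\varphi(p,w)=k^{-p}\,(1+1/k)^{(w+1)n-(k+1)p}.$$

**Theorem 4.2.** *Under Assumption 3.3, let $x$ be a vertex of type $(n',k')$. Let $\Gamma$ be its cycle, and $\nu_d(x)$ the number of families of $d$ cycles containing $\Gamma$. Then*
$$\Pr(x^*=x)=k'\sum_{d\ge1}(-1)^{d-1}\nu_d(x)\,\varphi(dn',dk').$$
*Consequently,*
$$\Pr\big(x^*\text{ has type }(n',k')\big)=k'\sum_{d\ge1}(-1)^{d-1}d\,\mu(dn',dk')\,\varphi(dn',dk').\tag{4.2}$$

**Proof.** By (3.2), $\Pr(x^*=x)$ is $k'$ times the sum of $k^{-|S|}$ over the policies whose only cycle is $\Gamma$. For any policy $S$, the sum of $(-1)^{|F|-1}$ over the families with $\Gamma\in F\subset D_S$ is $1$ if $\Gamma$ is the only cycle of $D_S$, and $0$ otherwise. Interchanging the summations gives
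$$\Pr(x^*=x)=k'\sum_{F\ni\Gamma}(-1)^{|F|-1}\varphi\big(|L(F)|,w(F)\big).$$

A family of $d$ cycles containing $\Gamma$ has positive winding number, by Lemma 2.2. By Lemma 4.1 its parameters are $(dn',dk')$, and the first formula follows. When we add over the vertices of type $(n',k')$, each family with these parameters is counted $d$ times. □

The numbers $\mu(p,w)$ can be read off a circulant determinant with three diagonals, of the kind studied by Loehr, Warrington and Wilf [14].

**Lemma 4.3.** *Let $\sigma_0,\dots,\sigma_k$ be the roots of $z^{k+1}-\alpha z^k+\beta$, and let $E_j$ be the $j$th elementary symmetric function of $\sigma_0^n,\dots,\sigma_k^n$. For $w\ge1$,*
$$E_{w+1}=\sum_{p>w}(-1)^{w+\gcd(p,w)}\mu(p,w)\,\beta^p\alpha^{(w+1)n-(k+1)p}.$$

**Proof.** With $T$ as in Lemma 2.3, we have $\alpha I-T^{-1}-\beta T^k=-T^{-1}\prod_i(I-\sigma_iT)$. Writing $W=\zeta^n$, the determinant of the right side is $-W^{-1}\prod_i(1-\sigma_i^nW)$. The determinant of the left side, expanded along the cycles of $D$, is $\alpha^n$ plus a term
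$$(-1)^{|F|}\beta^p\alpha^{(w+1)n-(k+1)p}\,W^{w}$$
for each family $F$, where $(p,w)$ are its parameters. Compare the coefficients of $W^w$ and apply Lemma 4.1. □

**Example 4.4.** Table 1 evaluates (4.2) for $\mathscr C_{34}^7$. The largest corrections with $d>1$ come from $\mu(10,2)=391$ and $\mu(12,2)=18207$. The numbers of vertices are those of [1, Table 1], except that Lemma 4.3 gives $26588$ for type $(7,1)$, where $26558$ is printed. This number must be divisible by $34$, since rotations act freely on the 7-element subsets of $\mathbb Z_{34}$.

**Table 1.** The type of the optimal vertex of $P_{\rm c}(\mathscr C_{34}^7)$.

| $n'$ | $k'$ | Vertices | Probability (rounded) |
|---|---|---|---|
| 34 | 7 | 1 | $1.3\times10^{-28}$ |
| 21 | 4 | 204 | $1.9\times10^{-15}$ |
| 17 | 3 | 2 | $2.6\times10^{-14}$ |
| 16 | 3 | 30634 | $8.0\times10^{-9}$ |
| 11 | 2 | 50864 | 0.000334 |
| 8 | 1 | 2210 | 0.000654 |
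| 7 | 1 | 26588 | 0.160289 |
| 6 | 1 | 6137 | 0.753709 |
| 5 | 1 | 34 | 0.085015 |

## 5. Applications

We now estimate the denominator of $x^*$, first for all $n$ and $k$, and then for fixed $k$ and large $n$. Assumption 3.3 holds throughout.

### 5.1. A sharp bound for the denominator

The alternating sum (4.2) is awkward for uniform estimates. Instead, we interpret the weights (3.2) as probabilities for a random walk. Let $Y_0$ be uniform on $\{0,\dots,n-1\}$, and let the steps $Y_j-Y_{j-1}$, $j\ge1$, be uniform on $\{1,\dots,k\}$, all independently.

Let $S$ be proper and $s=|S|$. By (2.1),
$$\text{any }k\text{ consecutive elements of }\mathbb Z_n\text{ include at least }w(S)\text{ points of }S.\tag{5.1}$$
In particular, successive points of $S$ are at distance at most $k$.

For $v\in L(\Gamma_S)$, let $q(v)$ be the largest $q\ge0$ such that the short arcs leaving $v+1,\dots,v+q$ all belong to $\Gamma_S$. These nodes are not in $S$, so $q(v)<k$. Each short arc of $\Gamma_S$ is counted for exactly one $v$, and (2.2) becomes
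$$\sum_{v\in L(\Gamma_S)}\big(k-q(v)\big)=n\,w(S).\tag{5.2}$$

A *word* of $S$ is a sequence of integers $(u_0,\dots,u_s)$ such that:

1. $0\le u_0<n$ and $u_0<u_1<\dots<u_{s-1}<u_0+n$;
2. the residues of $u_0,\dots,u_{s-1}$ are the elements of $S$, and the residue $v$ of $u_{s-1}$ belongs to $L(\Gamma_S)$;
3. $q(v)<u_s-u_{s-1}\le k$.

A word determines its policy. Conversely, $S$ and $v$ determine $u_0,\dots,u_{s-1}$, so by (5.2) the policy $S$ has exactly $n\,w(S)$ words.

**Lemma 5.1.** *No word of a proper policy is an initial segment of a longer word of a proper policy.*

**Proof.** Suppose $(u_0,\dots,u_s)$ is a word of $S$ and $(u_0,\dots,u_{s'})$ is a word of $S'$, with $s'>s$. Then $S\subset S'$, and $S'-S$ consists of the residues of $u_s,\dots,u_{s'-1}$. With $v$ the residue of $u_{s-1}$, these integers lie strictly between $u_{s-1}+q(v)$ and $u_0+n$.

There is no point of $S$ strictly between $u_{s-1}$ and $u_0+n$. Hence a node of $\Gamma_S$ in that interval is joined to $v$ by short arcs of $\Gamma_S$, and is one of $v+1,\dots,v+q(v)$. It follows that $\Gamma_S$ avoids $S'-S$. It is therefore a cycle of $D_{S'}$, and so $\Gamma_S=\Gamma_{S'}$. But $\Gamma_{S'}$ passes through the residue of $u_{s'-1}$, which is in $S'-S$, a contradiction. □

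**Proposition 5.2.** *Almost surely, exactly one initial segment of $(Y_0,Y_1,\dots)$ is a word. The policy of this word has the same law as $S^*$.*

**Proof.** A given word of $S$ has all its steps in $\{1,\dots,k\}$, so it is an initial segment of the walk with probability $n^{-1}k^{-|S|}$. By Lemma 5.1, these events are disjoint for different words. Thus the walk begins with a word of $S$ with probability $w(S)k^{-|S|}$. By (3.2), these probabilities form the law of $S^*$, and in particular add up to $1$. □

**Theorem 5.3.** *Under Assumption 3.3, let $k^*$ be the denominator of the optimal vertex, and let $\tau=\lceil n/k\rceil$. For $1\le j\le k$,*
$$\Pr(k^*\ge j)\le\left(\binom kj k^{-j}\right)^{\tau-1}.$$
*Equality holds for all $j$ if $n=k+1$, and for $j=k$ if $n\equiv1\pmod k$.*

**Proof.** Suppose the walk begins with a word of $S$, and $w(S)\ge j$. By (2.2),
$$|S|\ge|L(\Gamma_S)|\ge jn/k>j(\tau-1).$$
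So $Y_0,\dots,Y_{j(\tau-1)}$ represent successive points of $S$, and (5.1) gives
$$Y_{hj}-Y_{(h-1)j}\le k\quad\text{for }h=1,\dots,\tau-1.$$
For the walk, these $\tau-1$ events involve disjoint sets of steps, so they are independent. Each has probability $\binom kjk^{-j}$, since there are $\binom kj$ sequences of $j$ positive integers with sum at most $k$. The inequality follows from Proposition 5.2.

If $n=k+1$, both arcs leaving $i$ end at $i-1$. Then $\Gamma_S$ passes through every node, and $w(S)=|S|-1$ by (2.2). Also $u_{s-1}+q(v)=u_0+n-1$, so the word ends at the first $s$ with $Y_s\ge Y_0+n$. Hence $w(S)\ge j$ if and only if $Y_j-Y_0\le k$. As $\tau=2$, equality holds.

Finally, let $n\equiv 1\pmod k$. The policy $\mathbb Z_n$ is proper with winding number $k$, and by (5.1) it is the only such policy. Its probability is $k^{1-n}=k^{-k(\tau-1)}$. □

Taking $j=2$, and then adding over $j$, we obtain:

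**Corollary 5.4.** *Under Assumption 3.3,*
$$\Pr(x^*\text{ is fractional})\le\Big(\frac{k-1}{2k}\Big)^{\tau-1}<2^{1-\tau}\le\frac12,\qquad \mathbb E\,k^*\le\Big(1+\frac1k\Big)^k-1<e-1 .$$
*The clutters $\mathscr C_{k+1}^k$ show that neither $1/2$ nor $e-1$ can be lowered.*

In particular, the law of $z^*$ given by Corollary 3.4 is within total variation distance $2^{1-\tau}$ of the law of the optimal value of the integer covering problem.

### 5.2. Fixed $k$ and large $n$

For $k=2$, the optimum is fractional with probability $2^{1-n}$ if $n$ is odd, and $0$ if $n$ is even. We now fix $k\ge3$, and allow implied constants to depend on $k$.

Put $\alpha=1+1/k$ and $f_\pm(z)=z^{k+1}-\alpha z^k\pm1/k$. Let $E_j^\pm$ be the corresponding quantities of Lemma 4.3. Let $Z_w=\sum_p\mu(p,w)\varphi(p,w)$, and write $Z_2=Z^{\rm even}+Z^{\rm odd}$ according to the parity of $p$.

If $w$ is odd, so is $\gcd(p,w)$. If $w$ is even, $\gcd(p,w)$ has the parity of $p$. Therefore Lemma 4.3 gives
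$$Z_w=E^+_{w+1}\ \ (w\text{ odd}),\qquad Z_w=E^-_{w+1}\ \ (w\text{ even}),\qquad Z^{\rm even}-Z^{\rm odd}=E_3^+.\tag{5.3}$$

By (3.3), the roots of $f_+$ are $1,1,\rho_1,\dots,\rho_{k-1}$. Let $\theta_k$ be the product of the three largest moduli among the roots of $f_-$.

**Lemma 5.5.** *The roots of $f_-$ can be numbered so that $\sigma_0$ is real, $\sigma_2=\overline{\sigma_1}$, and*
$$\sigma_0>1>|\sigma_1|=|\sigma_2|>|\sigma_i|\quad\text{for }i\ge3.$$
*In particular, $\theta_k=\sigma_0\sigma_1\sigma_2$.*

**Proof.** On the unit circle $|z^k(z-\alpha)|\ge1/k$, with equality only at $z=1$, where the value is $-1/k$. So $z^k(z-\alpha)-\varepsilon$ has no root on the circle for $0\le\varepsilon\le1/k$. By continuity from $\varepsilon=0$, the polynomial $f_-$ has exactly $k$ roots in the open unit disc. The remaining root is real and greater than $\alpha$, since $f_-(\alpha)<0$.

The roots are simple, as $f_-'$ vanishes only at $0$ and $1$. The modulus of a root $z$ determines $|z-\alpha|$, so distinct roots of equal modulus are conjugate. No root lies in $[0,1)$. Every root satisfies $|z|^k(|z|+\alpha)\ge1/k$, with equality if and only if it is negative. Hence a negative root has strictly smaller modulus than all the others, and the largest roots in the disc form a single conjugate pair. □

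To compare the two polynomials we use Wielandt's theorem [10, Theorem 8.4.5]. It states that if $G$ is nonnegative and irreducible and $|B|\le G$ entrywise, then the spectral radius of $B$ is at most that of $G$. Equality implies $B=\gamma\,\Delta G\Delta^{-1}$, with $|\gamma|=1$ and $\Delta$ diagonal.

**Lemma 5.6.** *If $k\ge3$, then $\max_h|\rho_h|<\theta_k$.*

**Proof.** The companion matrix of $f_\pm$ acts on a basis $v_0,\dots,v_k$ by $v_i\mapsto v_{i+1}$ for $i<k$, and $v_k\mapsto\alpha v_k\mp v_0/k$. Let $G_\pm$ be its third exterior power. Then $\operatorname{tr}G_\pm^n=E_3^\pm$, and the spectral radii of $G_+$ and $G_-$ are $\max_h|\rho_h|$ and $\theta_k$.

For $h<i<j$, the image of $v_h\wedge v_i\wedge v_j$ is $v_{h+1}\wedge v_{i+1}\wedge v_{j+1}$ if $j<k$. If $j=k$, it is
$$\alpha\,v_{h+1}\wedge v_{i+1}\wedge v_k\ \mp\ \tfrac1k\,v_0\wedge v_{h+1}\wedge v_{i+1}.$$
Thus $|G_+|=G_-$ entrywise.

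To see that $G_-$ is irreducible, regard the basis vectors as 3-element subsets of $\mathbb Z_{k+1}$. The positive entries of $G_-$ allow us to rotate any subset by one place, and hence by any amount. Combined with rotations, the entries equal to $\alpha$ allow us to move any element one place back, if that place is vacant. Such moves lead from any subset to $\{0,1,2\}$, and from its rotation $\{k-2,k-1,k\}$ to any subset.

If the two spectral radii were equal, Wielandt's theorem would give $|E_3^+|=E_3^-$ for all $n$. By (5.3), one of $Z^{\rm even}$ and $Z^{\rm odd}$ would then vanish for each $n>k$. However, by Theorem 1.1(ii), $\mu(p,2)>0$ whenever $2n/k\le p\le3n/(k+1)$. For $k\ge3$ and $n$ large, this interval contains integers of both parities. □

**Theorem 5.7.** *Under Assumption 3.3, for each fixed $k\ge3$ there is $\eta\in(0,1)$ such that, as $n\to\infty$,*
$$\Pr(x^*\text{ is fractional})=\theta_k^{\,n}\big(1+O(\eta^n)\big).$$
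*The same estimate holds for $\Pr(k^*=2)$.*

**Proof.** By Lemma 5.5, every product of three or more distinct roots of $f_-$, other than $\sigma_0\sigma_1\sigma_2$, has modulus less than $\theta_k$. By Lemma 5.6, so does every product of three or more terms of the list $1,1,\rho_1,\dots,\rho_{k-1}$. Choose $\eta<1$ so that all these moduli are at most $\eta\theta_k$. Then (5.3) yields
$$2Z^{\rm odd}=E_3^--E_3^+=\theta_k^n\big(1+O(\eta^n)\big),\qquad \sum_{w=3}^k wZ_w=O\big((\eta\theta_k)^n\big).$$

Now add (4.2) over all types with $k'\ge2$, or over those with $k'=2$. In either case, the terms with $k'=2$ and $d=1$ contribute $2Z^{\rm odd}$. Every other term has the form $\pm w\,\mu(p,w)\varphi(p,w)$ with $w=dk'\ge3$, and each pair $(p,w)$ occurs at most once. Their total is therefore at most $\sum_{w\ge3}wZ_w$ in absolute value. □

For example, $\theta_3\approx0.5948$.

Theorem 3.2 allows arbitrary rates and arbitrary column circular matrices, whereas the random walk of Section 5.1 uses equal rates and intervals of equal length. We do not know whether the optimum is a 0–1 vector with probability at least $1/2$ in the generality of Theorem 3.2.

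## References

[1] N.E. Aguilera, On packing and covering polyhedra of consecutive ones circulant clutters, Discrete Applied Mathematics (2009), doi:10.1016/j.dam.2009.05.003.

[2] G. Argiroffo, S. Bianchi, On the set covering polyhedron of circulant matrices, Discrete Optimization 6 (2009) 162–173.

[3] J.J. Bartholdi, J.B. Orlin, H.D. Ratliff, Cyclic scheduling via integer programs with circular ones, Operations Research 28 (1980) 1074–1085.

[4] S. Bianchi, G. Nasini, P. Tolomei, L.M. Torres, On dominating set polyhedra of circular interval graphs, arXiv:1712.07057.

[5] S. Bianchi, G. Nasini, P. Tolomei, L.M. Torres, Circuits and circulant minors, arXiv:1902.03115.

[6] J. Cochet-Terrasson, G. Cohen, S. Gaubert, M. McGettrick, J.-P. Quadrat, Numerical computation of spectral elements in max-plus algebra, in: Proceedings of the IFAC Conference on System Structure and Control, Nantes, 1998.

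[7] G. Cornuéjols, B. Novick, Ideal 0, 1 matrices, Journal of Combinatorial Theory, Series B 60 (1994) 145–157.

[8] M.E. Dyer, A.M. Frieze, C.J.H. McDiarmid, On linear programs with random costs, Mathematical Programming 35 (1986) 3–16.

[9] R. Forman, Determinants of Laplacians on graphs, Topology 32 (1993) 35–46.

[10] R.A. Horn, C.R. Johnson, Matrix Analysis, Cambridge University Press, 1985.

[11] R. Kenyon, Spanning forests and the vector bundle Laplacian, Annals of Probability 39 (2011) 1983–2017.

[12] V.G. Kulkarni, Shortest paths in networks with exponentially distributed arc lengths, Networks 16 (1986) 255–274.

[13] S. Linusson, J. Wästlund, A proof of Parisi's conjecture on the random assignment problem, Probability Theory and Related Fields 128 (2004) 419–440.

[14] N.A. Loehr, G.S. Warrington, H.S. Wilf, The combinatorics of a three-line circulant determinant, Israel Journal of Mathematics 143 (2004) 141–156.

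[15] C. Nair, B. Prabhakar, M. Sharma, Proofs of the Parisi and Coppersmith–Sorkin random assignment conjectures, Random Structures and Algorithms 27 (2005) 413–444.

[16] J. Wästlund, The mean field traveling salesman and related problems, Acta Mathematica 204 (2010) 91–150.

[17] J. Wästlund, Moment generating functions in combinatorial optimization: Bipartite matching, arXiv:2602.07563.
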